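\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3.4cm,right=3.4cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\centering\small}{\thesection}{1em}{}
\titleformat{\subsection}{\small\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\normalsize\bfseries CAN A MARKOV PROCESS HIDE ITS JUMPS BETWEEN OBSERVATIONS?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests that look for jumps as a separate cluster of increments rely on a shrinking sampling interval. We keep the interval fixed and ask what the law of the observations determines about the jumps. Let $Y$ be a stationary elliptic jump diffusion on a compact manifold without boundary, with smooth coefficients and a jump operator of order less than two. We prove that every stationary c\`adl\`ag Markov process with the same law at the observation times has the same volatility as $Y$ and the same jump activity index. It also has the same jump intensity, averaged over the Riemannian volume defined by the volatility. Neither process need be reversible, and no regularity is imposed on the generator of the second. In particular, if $Y$ is continuous, then so is the second process. The distribution of the jump sizes, in contrast, is not determined in general. A companion theorem treats the Merton model on $\R^d$. Finally, we give a test that has finite-sample level over a compact class of smooth elliptic diffusions and is consistent against every stationary Markov process with jumps whose sampled chain is ergodic.\\
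\\
{\footnotesize KEYWORDS: Aliasing; Embedding problem; Jump diffusions; Low-frequency data; Spectral embedding; Test for jumps.}
\end{abstract}

\section{INTRODUCTION}
Since the work of Merton \cite{merton}, models for asset prices have commonly combined a diffusion with a jump component. The two components carry different kinds of risk, and a large literature seeks to tell them apart from discrete observations. There are tests for the presence of jumps \cite{BNS,LM,AJ1}, tests of finite against infinite activity \cite{AJ3}, and estimators of the activity index \cite{AJ2}. Bharath, Pozdnyakov and Dey \cite{BPD} recast the first of these problems as one of clustering. In a Merton model with jumps of constant size, the increments fall into two groups, which can be separated by a sum of squares criterion. They asked how far this point of view extends beyond constant coefficients.

All these methods let the sampling interval $\Delta$ tend to zero. For a long record of daily observations, such as those analysed in \cite{BPD}, it is at least as natural to hold $\Delta$ fixed. A more basic question then comes first: \emph{can a Markov process with jumps have exactly the same law as a diffusion at the times $0,\Delta,2\Delta,\ldots$?} If it can, no amount of data will reveal its jumps. The difficulty is aliasing \cite{Phillips,HSar}. The data determine the operator $e^{\Delta L}$, where $L$ is the generator, and this operator has many logarithms. Even finite Markov chains with different jump rates can share it \cite{Speakman}.

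The earlier answers known to us restrict the class of competing models. A reversible generator is identified among reversible generators \cite{HSch}. The low-frequency theory in \cite{GHR,Nickl,ABJN} is developed for reversible diffusions. A L\'evy process on the line is identified among L\'evy processes, and its characteristics can be tested \cite{Reiss}. On a simply connected nilpotent Lie group, a Gaussian convolution semigroup is identified among convolution semigroups \cite{Neu}. The work closest in aim to ours is that of A\"it-Sahalia \cite{AS}, who uses a total positivity inequality satisfied by the transition density of a scalar diffusion. This inequality depends on the order of the real line, and at a single lag it is necessary but not sufficient; see Section \ref{clusters}.

We answer the question in every dimension when the state space is a compact manifold without boundary. The reference model is a stationary, smooth, elliptic jump diffusion whose jump operator has order less than two. The competitor is an arbitrary stationary c\`adl\`ag Markov process. Theorem \ref{main} states that if the two agree in law at the observation times, then they have the same volatility, the same volume-averaged jump intensity, and the same activity index. Thus each of the three high-frequency questions above has an answer that is determined by the law of the data at any fixed frequency. This is so although the generator, and even the law of the jump sizes, may not be determined.

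The proof keeps one feature of the clustering approach. We embed the state space by the leading eigenfunctions of the transition operator, as is done in spectral clustering. When many eigenfunctions are used, any two given distinct states lie at nearly the same distance $\sqrt2$. The constant jump size assumed in \cite{BPD} is therefore attained in the limit by a change of coordinates, and a sum of squares counts the jumps.

Section \ref{model} describes the model and explains why clusters of increments are not enough at a fixed interval. Section \ref{criterion} introduces the spectral criterion and states the main theorem, together with its counterpart for the Merton model on $\R^d$. Section \ref{test} constructs the test. Section \ref{examples} shows by examples what cannot be identified, and Section \ref{conclusion} notes the limits of the results. All proofs are in the Appendix.

\section{JUMP DIFFUSION MODEL}\label{model}
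Throughout, Markov processes have c\`adl\`ag paths, and $\Delta>0$ is fixed and arbitrary. Two stationary Markov processes $X$ and $Y$ have the \emph{same skeleton} if $(X_0,X_\Delta)$ and $(Y_0,Y_\Delta)$ have the same law. The whole sampled sequences then have the same law. We make the following assumptions on the reference model $Y$.
\begin{description}
\item[$A1$.] The state space $E$ is a compact connected smooth manifold without boundary, of dimension $d\geq1$, with a smooth Riemannian metric $g$. We write $\rho$ for the distance, $m$ for the volume normalized to have mass one, $A\geq0$ for the Laplace--Beltrami operator, and $H^s$ for the Sobolev spaces.
\item[$A2$.] $Y$ is a stationary Markov process on $E$ whose marginal law $\mu$ has a smooth, strictly positive density with respect to $m$.
\item[$A3$.] The generator of $Y$ on $L^2(\mu)$ has domain $H^2$ and equals $L_0=-A+B$. For some $r\in[1,2)$, the operator $B$ is bounded from $H^{s+r}$ to $H^s$ for every real $s$.
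\end{description}
Thus $2g^{-1}$ is the spot covariance of $Y$, while $B$ contains the drift and the jumps. We write $P_t=e^{tL_0}$.

\begin{remark}
Every stationary diffusion on $E$ with smooth coefficients and nondegenerate volatility satisfies the assumptions, with $r=1$. On a torus one may add to its generator the jump term
\[
\int\big(f(x+z)-f(x)-z\cdot\nabla f(x)\big)\,k(x,z)\,F(dz),
\]
where $\int|z|^rF(dz)<\infty$ and $k\geq0$ is bounded together with each of its derivatives in $x$. Assumption $A3$ follows from $|e^{iu}-1-iu|\leq2|u|^r$, and $A2$ from elliptic regularity and the strong maximum principle. This covers state-dependent versions of the models with constant, normal, double exponential and tempered stable jumps.
\end{remark}

To describe jumps in general, fix a smooth map $(x,y)\mapsto\vartheta(x,y)\in T_xE$ that equals $\exp_x^{-1}y$ near the diagonal. An operator is of \emph{L\'evy type} if, for $f\in C^2(E)$,
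\begin{equation}\label{levy}
Lf(x)=a(x):\nabla^2f(x)+b(x)\cdot\nabla f(x)+\int_{y\neq x}\big(f(y)-f(x)-\vartheta(x,y)\cdot\nabla f(x)\big)\,\nu(x,dy).
\end{equation}
Here $a$ is a nonnegative symmetric tensor, $b$ is a vector field and $\nu$ is a positive kernel. All three are Borel, and $|a(x)|+|b(x)|+\int\rho(x,y)^2\nu(x,dy)$ is bounded. The \emph{jump intensity} at $x$ is $\lambda(x)=\nu(x,E\setminus\{x\})\in[0,\infty]$.

\subsection{Clusters at a fixed sampling interval}\label{clusters}
When $\Delta$ is fixed, jumps need not produce clusters. In the Merton model with centred normal jumps, the increments are a scale mixture of normal laws with a common mean. Their density is symmetric and unimodal.

Nor do clusters imply jumps. For the Bene\v{s} diffusion $dY_t=\tanh(Y_t)\,dt+dW_t$ started at $x$, the increment $Y_\Delta-x$ has the law
\[
\tfrac12(1+\tanh x)\,N(\Delta,\Delta)+\tfrac12(1-\tanh x)\,N(-\Delta,\Delta).
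\]
This is a two-component normal mixture with a common variance, as in \cite{BPD}.

Total positivity at one lag does not decide the matter either. Add to a Brownian motion an independent variance gamma process whose law at time $\Delta$ is double exponential. The increments have a log-concave density, so the transition density is totally positive of order two. Yet the process jumps infinitely often in every interval. We therefore turn to a different criterion.

\section{A SPECTRAL CRITERION}\label{criterion}
\subsection{Spectral coordinates}
We work in the complex Hilbert space $L^2=L^2(m)$, whose norm $\|\cdot\|$ is equivalent to that of $L^2(\mu)$. Let $V_R$ be the span of the generalized eigenfunctions of $L_0$ whose eigenvalues have real part at least $-R$. It is a space of smooth functions, of finite dimension $N=N_R$. It is also the span of the generalized eigenfunctions of $P_\Delta$ whose eigenvalues have modulus at least $e^{-\Delta R}$. Hence it depends only on the skeleton.

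For an orthonormal basis $e_1,\ldots,e_N$ of $V_R$, put
\[
\Theta_R(x,y)=\frac1N\sum_{j=1}^N|e_j(y)-e_j(x)|^2 .
\]
This is the squared distance between $x$ and $y$ in the coordinates $N^{-1/2}(e_1,\ldots,e_N)$. For self-adjoint operators such embeddings are classical \cite{BBG,CL}. Here the eigenfunctions may be far from orthogonal. The first lemma shows that the space they span nevertheless behaves like a spectral subspace of the Laplacian.

\begin{lemma}\label{kernel}
Assume $A1$--$A3$. The space $\cV=\bigcup_RV_R$ is dense in $C^2(E)$. There are positive constants $c,C,C_k$ such that the following hold for large $R$.
\begin{enumerate}
\item[(a)] $\|f\|_{C^k}\leq C_kN^{1/2}R^{k/2}\|f\|$ for $f\in V_R$ and $k\geq0$.
\item[(b)] As $R\to\infty$, $N^{-1}\sum_j|e_j(x)|^2\to1$ uniformly in $x$, and $\Theta_R(x,y)\to2$ whenever $x\neq y$.
\item[(c)] $c\min\{1,R\rho(x,y)^2\}\leq\Theta_R(x,y)\leq C\min\{1,R\rho(x,y)^2\}$ for all $x,y$.
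\item[(d)] $\sum_j|a:\nabla^2e_j(x)|^2\geq cNR^2|a|^2$ for every $x$ and every real symmetric tensor $a$ at $x$.
\end{enumerate}
\end{lemma}

\subsection{What the skeleton determines}
Now let $X$ be any stationary Markov process with the same skeleton as $Y$, and let $L_1$ be its generator on $L^2(\mu)$. We do not assume that $X$ is a Feller process or a semimartingale. The regularity we need is forced by the skeleton.

\begin{lemma}\label{structure}
Assume $A1$--$A3$. The domain of $L_1$ contains $C^2(E)$, and on $C^2(E)$ the operator $L_1$ is of L\'evy type. The domain of the adjoint of $L_1$ in $L^2(\mu)$ also contains $C^2(E)$.
\end{lemma}

We write $a_1,\nu_1,\lambda_1$ for the characteristics of $X$. The lemma also applies to $X=Y$, whose characteristics are written $a_0,\nu_0,\lambda_0$. The following is our main result.

\begin{theorem}\label{main}
Let $Y$ satisfy $A1$--$A3$, and let $X$ be a stationary c\`adl\`ag Markov process on $E$ such that $(X_0,X_\Delta)$ and $(Y_0,Y_\Delta)$ have the same law for one $\Delta>0$. Then:
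\begin{enumerate}
\item The volatilities agree: $a_1=a_0=g^{-1}$ almost everywhere.
\item The volume averages of the jump intensities agree, as elements of $[0,\infty]$:
\[
\int_E\lambda_1\,dm=\int_E\lambda_0\,dm .
\]
In particular, $X$ is almost surely continuous if and only if $Y$ is.
\item The jump activities agree: for every $0<p<2$,
\[
\Ex\sum_{0<t\leq1}\rho(X_{t-},X_t)^p<\infty\quad\Longleftrightarrow\quad\Ex\sum_{0<t\leq1}\rho(Y_{t-},Y_t)^p<\infty .
\]
\end{enumerate}
\end{theorem}

By the activity index we mean the infimum of the exponents $p$ for which the expectation in part 3 is finite.

Here is the idea of the proof. Aliasing changes only the imaginary parts of eigenvalues, so the real part of the trace of the generator on $V_R$ is determined by the skeleton. Up to a term that tends to zero, this trace gives the mean quadratic variation of the process in spectral coordinates:
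\begin{equation}\label{idea}
-\frac2N\re\tr\big(L_i|_{V_R}\big)=\frac2N\sum_j\int a_i(de_j,d\bar e_j)\,dm+\iint\Theta_R(x,y)\,\nu_i(x,dy)\,m(dx)+o(1).
\end{equation}
The first term on the right is the continuous part of the sum of squares. The second is the jump part, and by Lemma \ref{kernel} it tends to $2\int\lambda_i\,dm$. It remains to rule out a trade between the two parts. We do this with a matrix inequality, which shows that two nearly self-adjoint logarithms of one matrix are close to each other.

\begin{remark}
The theorem also applies to unbounded log-prices. Suppose that log-prices in $\R^q$ are observed together with a stationary factor on a manifold as in $A1$. Suppose also that the pair is Markov, with dynamics that do not depend on the price level. Reducing the prices modulo $h\mathbb{Z}^q$ and adding an independent uniform shift gives a stationary Markov process on a compact manifold. If the returns and the factor have the sampled law of a smooth elliptic diffusion of the same kind, then the reduced process is continuous. Taking $h=1$ and $h=\sqrt2$ shows that neither the prices nor the factor jump.
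\end{remark}

\subsection{The Merton model on Euclidean space}
When the reference model has constant coefficients, a different argument works directly on $\R^d$. The competitor need not be translation invariant. The hypothesis below includes the Merton model with normal or constant jumps, and Brownian motion with drift, which is the null hypothesis of \cite{BPD}.

\begin{theorem}\label{euclid}
Let $Y$ be a L\'evy process on $\R^d$ with nondegenerate Gaussian part, L\'evy measure $\nu_0$, and finite exponential moments of all orders. Let $Q_t(x,dy)$ be a Borel Markov transition function on $\R^d$, weakly continuous in $t\geq0$ for each $x$, with $Q_0(x,\cdot)=\delta_x$. Suppose that $Q_\Delta(x,\cdot)$ is the law of $x+Y_\Delta$ for every $x$. Then $Q_t$ is the transition function of
\[
dX_t=KX_t\,dt+dZ_t ,
\]
where $K$ is a real matrix with $e^{\Delta K}=I$, and $Z$ is a L\'evy process whose L\'evy measure $\nu_1$ satisfies
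\[
\nu_0=\frac1\Delta\int_0^\Delta(e^{sK})_*\nu_1\,ds .
\]
In particular, $\nu_1$ and $\nu_0$ have the same total mass and the same activity index. If $d=1$, then $K=0$ and $Z$ has the law of $Y$.
\end{theorem}

\section{TEST FOR JUMPS}\label{test}
We return to the compact manifold $E$. Let the null hypothesis $\cD$ be a family of stationary smooth elliptic diffusions whose coefficients form a compact set in the $C^\infty$ topology. For example, one may fix a lower bound for the volatility and a bound for each derivative of the coefficients. For $Y\in\cD$, let $\pi_Y$ be the law of $(Y_0,Y_\Delta)$. The transition densities are bounded above and below uniformly over $\cD$ \cite{Aronson}. Hence there is $\delta\in(0,1]$ such that
\begin{equation}\label{doeblin}
P_\Delta(x,\cdot)\geq\delta\mu\qquad\text{for all }x\in E\text{ and all }Y\in\cD,
\end{equation}
where $P_\Delta$ and $\mu$ are those of $Y$.

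Suppose that we observe $X_0,X_\Delta,\ldots,X_{n\Delta}$. Instead of grouping the increments, we group the states and count transitions between the groups. Let $G_1,\ldots,G_k$ be a deterministic Borel partition of $E$, and let $\hat\pi_n$ be the empirical law of the pairs $(X_{(i-1)\Delta},X_{i\Delta})$, $1\leq i\leq n$. Define
\[
S_n=\inf_{Y\in\cD}\ \sum_{u,v=1}^k\big|\hat\pi_n(G_u\times G_v)-\pi_Y(G_u\times G_v)\big| .
\]
For $0<\alpha<1$, the decision rule is
\begin{equation}\label{rule}
\text{reject }\cD\quad\text{if}\quad S_n>\frac k\alpha\sqrt{\frac3{\delta n}} .
\end{equation}

\begin{theorem}\label{testthm}
Let $E$ be as in $A1$, let $\cD$ be as above, and let $\Delta>0$.
\begin{enumerate}
\item For every $n$ and every partition, the rule \eqref{rule} has level at most $\alpha$ over $\cD$.
\item Let the partitions have $k=o(\sqrt n)$ cells, with largest diameter tending to zero. Let $X$ be a stationary c\`adl\`ag Markov process on $E$ that jumps with positive probability and whose sampled chain is ergodic. Then, almost surely, the rule rejects for all large $n$.
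\end{enumerate}
\end{theorem}

This is an ordinary minimum distance test. What Theorem \ref{main} adds is that no Markov process with jumps has its skeleton in the null set. The level is guaranteed only over $\cD$, so a diffusion that violates the chosen bounds may also be rejected.

\section{EXAMPLES}\label{examples}
The following examples are elementary instances of aliasing. They show which conclusions cannot be strengthened. In each of them $\Delta=1$.

\subsection{The jump sizes are not identified}
On the circle $\R/2\pi\mathbb{Z}$, consider the generators
\[
L^{\epsilon}f(x)=f''(x)+\int_{-\pi}^{\pi}\big(f(x+z)-f(x)\big)(2+2\epsilon\sin z)\,dz,\qquad\epsilon\in\{-1,0,1\}.
\]
The functions $e^{ikx}$ are eigenfunctions. Their eigenvalues do not depend on $\epsilon$, except for $k=\pm1$, where they equal $-1-4\pi\pm2\pi i\epsilon$. The three models therefore have the same skeleton and different jump size distributions. All three have intensity $4\pi$, as Theorem \ref{main} requires. Adding $2\pi f'$ to the generator shows that the drift is not identified either.

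\subsection{Ellipticity cannot simply be dropped}
Let $Y$ be constant in time and uniformly distributed on $(\R/2\pi\mathbb{Z})^2$. Let $X$ start from the uniform law, and let its first coordinate rotate at speed $2\pi$. Its second coordinate jumps by $\pi$ whenever the first reaches $0$ or $\pi$. Then $X$ is stationary and Markov, and $X_1=X_0$. It has the skeleton of the continuous process $Y$, although it jumps twice per unit of time.

\subsection{On Euclidean space the volatility is not identified}
In Theorem \ref{euclid}, take $d=2$, let $K$ generate rotation at angular speed $2\pi$, and let $Z=(\sqrt2\,W,0)$. Then $Q_1(x,\cdot)=N(x,I)$. A diffusion driven by one Brownian motion thus has the transition kernel of planar Brownian motion at time one. So part 1 of Theorem \ref{main} has no counterpart in Theorem \ref{euclid}, whereas parts 2 and 3 do.

\section{CONCLUDING REMARKS}\label{conclusion}
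For smooth elliptic models on a compact manifold without boundary, aliasing can change where a process jumps to. It cannot change whether the process jumps, its volume-averaged intensity, or its activity index. This holds at every sampling interval and among all stationary Markov processes.

The results have several limits. The whole Markov state must be observed, so latent volatility is not covered. The intensity is averaged over the volume $m$, and we do not know whether its average over the stationary law is also identified. On $\R^d$ we have treated L\'evy reference models, but not general mean-reverting ones. Reflecting boundaries are not treated. Finally, Theorem \ref{testthm} gives consistency without a rate. A quantitative form of Theorem \ref{main} would be a natural next step.

\section{APPENDIX}
\subsection{Results used in the proofs}
Constants $c$ and $C$ may change from line to line and never depend on $R$. For operators on $L^2$, we write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norm, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm. A star denotes the adjoint in $L^2(m)$. Besides the usual interpolation between Sobolev norms, we use
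\begin{equation}\label{agmon}
\|f\|_{C^k}\leq C\|f\|^{1-\sigma}\|f\|_{H^{2q}}^{\sigma},\qquad\sigma=\frac{k+d/2}{2q}<1,
\end{equation}
and the following published results.
\begin{description}
\item[Keldysh's theorem] \cite[Theorem V.8.1]{GK1}. Let $H$ be injective, self-adjoint and in some Schatten class. Let $K$ be compact, with $I+K$ invertible. Then the generalized eigenvectors of $H(I+K)$ span a dense subspace.
\item[Matsaev's theorem] \cite[Chapter III]{GK2}. For $1<p<\infty$, taking the strictly upper triangular part of a matrix is bounded for $\|\cdot\|_p$, with a constant $C_p$ that depends only on $p$. If $T$ is upper triangular in an orthonormal basis, then $T$ and $T-T^*$ have the same strictly upper part. Hence
\begin{equation}\label{matsaev}
\|T\|\leq\sup_j|T_{jj}|+C_p\|T-T^*\|_p .
\end{equation}
\item[The local Weyl law] \cite{Hor}. Let $\Lambda_R$ be the spectral projection of $A$ on $[0,R]$. Put $\chi(|u|)=\Ex\cos(u\cdot\xi)$, where $\xi$ is uniform on the unit ball of $\R^d$. For a constant $c_g>0$, the kernel of $\Lambda_R$ satisfies, uniformly in $x$ and $y$,
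\begin{equation}\label{weyl}
\Lambda_R(x,y)=c_gR^{d/2}\big[\chi\big(\sqrt R\,\rho(x,y)\big)+o(1)\big].
\end{equation}
\item[Courr\`ege's theorem] \cite{BCP}. Let $L:C^2(E)\to C(E)$ be real, linear and bounded, with $L1=0$. Suppose that $Lf(x)\geq0$ whenever $f\geq0$ and $f(x)=0$. Then $L$ is of L\'evy type.
\item[Deny's theorem] \cite{Deny}. Let $F$ be a probability law on $\R^d$ with full support, and let $\kappa>0$. Suppose that $u\geq0$ is locally integrable and $\int u(x+y)F(dy)=\kappa u(x)$. Then $u(x)=\int e^{\eta\cdot x}\beta(d\eta)$ almost everywhere, for a positive measure $\beta$ on the set $\{\eta:\int e^{\eta\cdot y}F(dy)=\kappa\}$.
\end{description}

\subsection{Proof of Lemma \ref{kernel}:}
\emph{Step 1: the spaces $V_R$.} By $A3$, both $B$ and $B^*$ have order $r<2$. Interpolation gives
\begin{equation}\label{elliptic}
\|Bf\|+\|B^*f\|\leq C\|f\|^{1-r/2}\|f\|_{H^2}^{r/2},\qquad\|f\|_{H^2}\leq C(\|L_0f\|+\|f\|).
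\end{equation}
Thus $L_0$ has compact resolvent, $P_t$ is an analytic semigroup that is compact for $t>0$, and $L_0^*=-A+B^*$ has domain $H^2$. Since $P_t$ contracts $L^2(\mu)$, every eigenvalue $\gamma$ of $L_0$ has $\re\gamma\leq0$. Applying \eqref{elliptic} to an eigenfunction gives $|\im\gamma|\leq C(1+|\gamma|)^{r/2}$. Hence $V_R$ is finite-dimensional, and the eigenvalues on it have modulus at most $(1+o(1))R$.

A generalized eigenspace of $P_\Delta$ with nonzero eigenvalue is finite-dimensional and invariant under $P_t$. It is therefore a sum of generalized eigenspaces of $L_0$. This shows that the two descriptions of $V_R$ in Section \ref{criterion} agree. Note also that $V_R$ contains the constants and is closed under complex conjugation.

Put
\[
U=(I-L_0)^{-1}=(I+A)^{-1}\big(I-B(I+A)^{-1}\big)^{-1}.
\]
By Keldysh's theorem, $\cV$ is dense in $L^2$. By $A3$ and elliptic regularity, $U^q$ is an isomorphism from $L^2$ onto $H^{2q}$ for every integer $q\geq1$. It maps $\cV$ onto itself. So $\cV$ consists of smooth functions and is dense in each $H^{2q}$, hence in $C^2(E)$.

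Order the eigenvalues $\gamma_j$ by decreasing real part, and orthonormalize the corresponding Jordan chains. This gives an orthonormal basis of $L^2$ in which $L_0$ and $U$ are upper triangular, and in which each $V_R$ is spanned by an initial segment. Let $\Pi=\Pi_R$ be the orthogonal projection onto $V_R$.

\emph{Step 2: two sharp norm estimates.} Let $T=L_0|_{V_R}$ and $U_\perp=(I-\Pi)U$. We claim that
\begin{equation}\label{sharp}
\|T\|\leq(1+o(1))R,\qquad\|U_\perp\|\leq(1+o(1))R^{-1}.
\end{equation}
Fix $p>d$ so large that $r/2+d/p<1$, and put $\tau=1+\|T\|$. By \eqref{elliptic}, $\|f\|_{H^2}\leq C\tau\|f\|$ on $V_R$. The min-max principle for $A$ and \eqref{weyl} then give $N\leq C\tau^{d/2}$. Also $T-T^*=\Pi(B-B^*)|_{V_R}$ has operator norm at most $C\tau^{r/2}$. By \eqref{matsaev},
\[
\tau\leq(1+o(1))R+C\tau^{r/2+d/(2p)} .
\]
The last exponent is less than one, which proves the first claim.

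Next put $z=\|U_\perp\|$. Since $U$ is compact and $\Pi\to I$ strongly, $z\to0$. Since $V_R$ is invariant, $U_\perp=(I-\Pi)U(I-\Pi)$. This operator is upper triangular, with diagonal entries of modulus at most $1/R$. From $U-U^*=U(B-B^*)U^*$ we obtain
\[
U_\perp-U_\perp^*=U_\perp(B-B^*)U_\perp^* .
\]
The operator $U_\perp^*=U^*(I-\Pi)$ is bounded from $L^2$ to $H^2$ uniformly in $R$. So \eqref{elliptic} gives $\|(B-B^*)U_\perp^*\|\leq Cz^{1-r/2}$. The singular values of $U$ are $O(j^{-2/d})$, and hence $\|U_\perp\|_p\leq z^{1-d/p}\|U\|_d^{d/p}\leq Cz^{1-d/p}$. By \eqref{matsaev},
\[
z\leq R^{-1}+Cz^{2-r/2-d/p}=R^{-1}+o(z).
\]
This proves the second claim.

\emph{Step 3: comparison with the Laplacian.} Fix $0<\epsilon<1$ and write $\Lambda^\pm=\Lambda_{(1\pm\epsilon)R}$. For each $q\geq1$, the operator $(I-L_0)^q-A^q$ is bounded from $H^{2q-2+r}$ to $L^2$. For a unit vector $f\in V_R$, \eqref{sharp} gives $\|(I-L_0)^qf\|\leq(1+o(1))R^q$. Elliptic regularity and interpolation then give
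\begin{equation}\label{bern}
\|f\|_{H^{2q}}\leq C_qR^q,\qquad\|A^qf\|\leq(1+o(1))R^q .
\end{equation}
It follows that $\limsup_R\|(I-\Lambda^+)\Pi\|\leq(1+\epsilon)^{-q}$. On the other hand, $(I-\Pi)U^q=U_\perp^q$. So for a unit vector $f$ in the range of $\Lambda^-$,
\[
\|(I-\Pi)f\|\leq z^q\|(I-L_0)^qf\|\leq(1-\epsilon)^q+o(1).
\]
Since $q$ is arbitrary,
\begin{equation}\label{sandwich}
\|(I-\Lambda^+)\Pi\|\to0,\qquad\|(I-\Pi)\Lambda^-\|\to0 .
\end{equation}

The projections have smooth kernels, so they act on the point mass $\delta_x$. Write
\[
\Pi\delta_x-\Lambda_R\delta_x=-(I-\Pi)\Lambda^-\delta_x+\big[\Pi(\Lambda^+-\Lambda^-)-(\Lambda_R-\Lambda^-)\big]\delta_x+\Pi(I-\Lambda^+)\delta_x .
\]
By \eqref{weyl} and \eqref{sandwich}, the first term has norm $o(R^{d/4})$. By \eqref{weyl}, the second has norm at most $(C\sqrt\epsilon+o(1))R^{d/4}$. The norm of the third is the supremum of $|(I-\Lambda^+)f(x)|$ over unit vectors $f\in V_R$. It is $o(R^{d/4})$ by \eqref{agmon}, \eqref{bern} and \eqref{sandwich}. These bounds are uniform in $x$, and $\epsilon$ is arbitrary. Taking inner products, we obtain, uniformly in $x$ and $y$,
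\begin{equation}\label{piweyl}
\Pi(x,y)=\sum_{j=1}^Ne_j(x)\bar e_j(y)=c_gR^{d/2}\big[\chi\big(\sqrt R\,\rho(x,y)\big)+o(1)\big].
\end{equation}

\emph{Step 4: conclusion.} Integrating \eqref{piweyl} over the diagonal gives $N\sim c_gR^{d/2}$. Part (a) now follows from \eqref{agmon} and \eqref{bern}. Part (b) follows from \eqref{piweyl}, since $\chi(0)=1$ and $\chi(t)\to0$ as $t\to\infty$. For any linear functional $\ell$ on $V_R$,
\begin{equation}\label{bessel}
\sum_{j=1}^N|\ell(e_j)|^2=\sup\big\{|\ell(f)|^2:f\in V_R,\ \|f\|=1\big\}.
\end{equation}
Together with (a), this gives the upper bound in (c). It also shows that the rescaled kernels
\[
(u,u')\longmapsto N^{-1}\Pi\big(\exp_x(u/\sqrt R),\,\exp_x(u'/\sqrt R)\big)
\]
have derivatives of each order that are bounded on compact sets, uniformly in $x$ and $R$. By \eqref{piweyl} and interpolation, they converge to $\chi(|u-u'|)$ with all derivatives, uniformly on compact sets and uniformly in $x$. Consequently
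\[
\frac1{NR^2}\sum_j|a:\nabla^2e_j(x)|^2\longrightarrow\Ex\,a(\xi,\xi)^2
\]
uniformly in $x$ and in $|a|=1$. The limit is bounded below, which proves (d).

Similarly, $\Theta_R(x,\exp_x(u/\sqrt R))$ converges locally in $C^2$ to $2(1-\chi(|u|))$. It vanishes together with its gradient at $u=0$, where the limit has a positive definite Hessian. This gives the lower bound in (c) when $\sqrt R\rho(x,y)\leq\eta$, for some fixed $\eta>0$. For the remaining pairs, use \eqref{piweyl} and $\sup_{t\geq\eta}\chi(t)<1$. \qed

\subsection{Proof of Lemma \ref{structure}:}
Define $Q_t$ by $Q_tf(X_0)=\Ex[f(X_t)\mid X_0]$. This is a strongly continuous, positivity preserving semigroup on $L^2(\mu)$, with $Q_t1=1$ and $Q_\Delta=P_\Delta$. We use only these properties.

Since $Q_t$ commutes with $P_\Delta$, it preserves each $V_R$. Hence $\cV$ lies in the domain of $L_1$, and $L_1V_R\subset V_R$. If $f\in\cV$ and $f\geq0$, then the smooth function $Q_tf$ is nonnegative almost everywhere, and so everywhere. Differentiating at $t=0$ within a finite-dimensional space gives, for $f\in\cV$,
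\begin{equation}\label{minimum}
f\geq0,\quad f(x)=0\quad\Longrightarrow\quad L_1f(x)\geq0 .
\end{equation}

We now construct test functions from finitely many eigenfunctions. A similar approximation of coordinate functions is used in \cite{ABJN}. Embed $E$ smoothly in a Euclidean space, so that $|x-y|$ is comparable to $\rho(x,y)$. By Lemma \ref{kernel}, we can approximate the coordinate functions by real elements of $\cV$ that still form an immersion. Hence there is $R_0$ with the following property. For every $x$ and every real $f\in C^2$, some real $h_{x,f}\in V_{R_0}$ has the same value and gradient as $f$ at $x$, and
\[
\|h_{x,f}\|_{C^2}\leq C\big(|f(x)|+|\nabla f(x)|\big).
\]

Next, approximate the coordinate functions and $y\mapsto|y|^2$ within $\epsilon$ in $C^2$ by real elements of some $V_{R_1}$, with $R_1\geq R_0$. For each $x$, a linear combination of these and a constant gives $v_x\in V_{R_1}$ within $C\epsilon$ of $2|x-\cdot|^2$ in $C^2$. Put $p_x=v_x-h_{x,v_x}$. The difference $p_x-2|x-\cdot|^2$ vanishes with its gradient at $x$, and its $C^2$ norm is at most $C\epsilon$. For a small fixed $\epsilon$, Taylor's formula therefore gives
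\[
p_x(x)=0,\qquad p_x(y)\geq|x-y|^2,\qquad\sup_x\|p_x\|_{C^2}<\infty .
\]

For real $f\in\cV$ we now have $|f-h_{x,f}|\leq C\|f\|_{C^2}\,p_x$. Apply \eqref{minimum} to the two functions $C\|f\|_{C^2}\,p_x\pm(f-h_{x,f})$. Since $L_1$ is bounded on $V_{R_1}$,
\[
|L_1f(x)|\leq|L_1h_{x,f}(x)|+C\|f\|_{C^2}\,L_1p_x(x)\leq C\|f\|_{C^2}.
\]
The operator $L_1$ is closed and $\cV$ is dense in $C^2$. So $C^2$ lies in the domain, and $L_1:C^2(E)\to C(E)$ is bounded.

To extend \eqref{minimum} to $C^2$, let $f\geq0$ and $f(x)=0$. Choose real $f_k\in\cV$ converging to $f$ in $C^2$. After subtracting $h_{x,f_k}$, we may assume that $f_k$ vanishes with its gradient at $x$. Then $f_k+C\|f_k-f\|_{C^2}\,p_x\geq f\geq0$. Applying \eqref{minimum} and letting $k\to\infty$ gives $L_1f(x)\geq0$. By Courr\`ege's theorem, $L_1$ is of L\'evy type.

Finally, let $\dagger$ denote the adjoint in $L^2(\mu)$, and put $w=dm/d\mu$. The operator $L_0^\dagger=wL_0^*w^{-1}$ again has the form in $A3$, because $r\geq1$. By Step 1 of the previous proof, its generalized eigenfunctions span a dense subspace of $C^2$. The semigroup $Q_t^\dagger$ is strongly continuous and positivity preserving. It fixes $1$ by stationarity, and $Q_\Delta^\dagger=P_\Delta^\dagger$. The argument above therefore applies to it, and $C^2$ lies in the domain of $L_1^\dagger$. \qed

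\subsection{Proof of Theorem \ref{main}:}
\emph{Step 1: a matrix inequality.} Let $T_i=L_i|_{V_R}$ for $i=0,1$. Let $D$ be the diagonal matrix with entries $\re\gamma_j$ in the basis constructed in the proof of Lemma \ref{kernel}. Both $T_i$ preserve every $V_{R'}$ with $R'\leq R$. They are therefore block upper triangular, with one block for each value of $\re\gamma_j$. Since $e^{\Delta T_1}=e^{\Delta T_0}$, all eigenvalues of a diagonal block of $T_1$ have that value as their real part. So $T_i-D$ has purely imaginary spectrum for $i=0,1$. In particular,
\begin{equation}\label{trace}
\re\tr T_1=\re\tr T_0 .
\end{equation}

Let $M=M'+iM''$ be a matrix with purely imaginary spectrum, where $M'$ and $M''$ are Hermitian. Then $\|M'\|_2^2-\|M''\|_2^2=\re\tr M^2\leq0$, and hence $\|M\|_2\leq2\|M''\|_2=\|M-M^*\|_2$. Applying this to $T_0-D$ and $T_1-D$ yields
\begin{equation}\label{matrix}
\|(L_1-L_0)\Pi\|_2=\|T_1-T_0\|_2\leq\|T_1-T_1^*\|_2+\|T_0-T_0^*\|_2 .
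\end{equation}

\emph{Step 2: the volatility.} Write $L_1=a_1:\nabla^2+L_1'$, where $L_1'$ consists of the last two terms of \eqref{levy}. For $0<\eta<1$, put
\[
\omega_\eta(x)=\int_{0<\rho(x,y)\leq\eta}\rho(x,y)^2\,\nu_1(x,dy).
\]
These functions are uniformly bounded and tend to zero pointwise as $\eta\to0$. Splitting the jump integral at distance $\eta$ gives
\[
|L_1'f(x)|\leq C\omega_\eta(x)\|f\|_{C^2}+C\eta^{-2}\|f\|_{C^1}.
\]
Apply \eqref{bessel} and Lemma \ref{kernel}(a) at each $x$, and integrate. This gives
\[
\|L_1'\Pi\|_2^2=\int\sum_j|L_1'e_j|^2\,dm\leq CNR^2\int\omega_\eta^2\,dm+C\eta^{-4}NR .
\]
Let $R\to\infty$ and then $\eta\to0$. Using also \eqref{elliptic} and \eqref{bern}, we obtain
\begin{equation}\label{lower}
\|L_1'\Pi\|_2=o(R\sqrt N),\qquad\|B\Pi\|_2\leq CR^{r/2}\sqrt N=o(R\sqrt N).
\end{equation}

Let $\tilde a$ be a smooth real symmetric tensor. The operator $\tilde Lf=\operatorname{div}(\tilde a\,df)$ is symmetric in $L^2(m)$, and it differs from $\tilde a:\nabla^2$ by an operator of first order. The same pointwise argument, together with \eqref{lower}, gives
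\[
\|T_1-T_1^*\|_2\leq2\|(L_1-\tilde L)\Pi\|_2\leq\big(C\|a_1-\tilde a\|_{L^2}+o(1)\big)R\sqrt N,
\]
with $C$ independent of $\tilde a$. Smooth tensors are dense in $L^2$, so the left side is $o(R\sqrt N)$. The same holds for $\|T_0-T_0^*\|_2\leq2\|B\Pi\|_2$.

Now $L_1-L_0=(a_1-g^{-1}):\nabla^2+L_1'-B$. By Lemma \ref{kernel}(d), \eqref{matrix} and \eqref{lower},
\[
cNR^2\int|a_1-g^{-1}|^2\,dm\leq\big\|\big((a_1-g^{-1}):\nabla^2\big)\Pi\big\|_2^2=o(NR^2).
\]
Hence $a_1=g^{-1}$ almost everywhere. The case $X=Y$ gives the same for $a_0$. This proves part 1.

\emph{Step 3: the sum of squares.} Put $J_i(dx,dy)=m(dx)\nu_i(x,dy)$, a measure on the pairs with $x\neq y$. By \eqref{levy}, for smooth complex $f$,
\[
L_i|f|^2(x)-2\re\big(\bar f(x)L_if(x)\big)=2a_i(df,d\bar f)(x)+\int|f(y)-f(x)|^2\,\nu_i(x,dy).
\]
Take $f=e_j$, average over $j\leq N$, and integrate with respect to $m$. With $u_R=N^{-1}\sum_j|e_j|^2$, the result is
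\[
\int L_iu_R\,dm-\frac2N\re\tr T_i=\frac2N\sum_j\int a_i(de_j,d\bar e_j)\,dm+\int\Theta_R\,dJ_i .
\]
All terms are finite. By Lemma \ref{structure}, $w=dm/d\mu$ lies in the domain of $L_i^\dagger$. By Lemma \ref{kernel}(b), $u_R\to1$ uniformly. Therefore
\[
\int L_iu_R\,dm=\int u_R\,L_i^\dagger w\,d\mu\longrightarrow\int L_i^\dagger w\,d\mu=\int w\,L_i1\,d\mu=0 .
\]
This proves \eqref{idea}. Subtract the cases $i=0$ and $i=1$. The traces cancel by \eqref{trace}, and the continuous parts cancel by Step 2. We are left with
\begin{equation}\label{key}
\int\Theta_R\,dJ_1-\int\Theta_R\,dJ_0\longrightarrow0\qquad\text{as }R\to\infty .
\end{equation}

\emph{Step 4: intensity and activity.} The functions $\Theta_R$ are uniformly bounded and tend to $2$ off the diagonal. Hence $\int\Theta_R\,dJ_i\to2\int\lambda_i\,dm$. This follows from dominated convergence if $J_i$ is finite, and from Fatou's lemma otherwise. By \eqref{key}, the two limits are equal in $[0,\infty]$.

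Next put $I_i(R)=\int\min\{1,R\rho^2\}\,dJ_i$, and note that $I_i(R)\leq CR$ for all $R>0$. By \eqref{key} and Lemma \ref{kernel}(c), we have $I_1(R)\leq CI_0(R)+1$ and $I_0(R)\leq CI_1(R)+1$ for large $R$. For $0<p<2$, Fubini's theorem gives
\[
\int_0^\infty I_i(R)\,R^{-1-p/2}\,dR=\frac4{p(2-p)}\int\rho^p\,dJ_i .
\]
So $\int\rho^p\,dJ_1$ and $\int\rho^p\,dJ_0$ are finite or infinite together.

It remains to translate these statements to the paths. For $f\in C^2$, the process $f(X_t)-\int_0^tL_1f(X_s)\,ds$ is a martingale. Apply \cite[Theorem II.2.42]{JS} in a Euclidean embedding of $E$. It shows that $X$ is a semimartingale whose jump measure has compensator $\nu_1(X_{t-},dy)\,dt$. By stationarity, for every Borel $F\geq0$ that vanishes on the diagonal,
\[
\Ex\sum_{0<t\leq1}F(X_{t-},X_t)=\iint F(x,y)\,\nu_1(x,dy)\,\mu(dx).
\]
The same holds for $Y$. Since $d\mu/dm$ is bounded above and away from zero, parts 2 and 3 follow. \qed

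\subsection{Proof of Theorem \ref{euclid}:}
Write $P=Q_\Delta$, $f_\theta(x)=e^{\theta\cdot x}$ and $\kappa(\theta)=\Ex e^{\theta\cdot Y_\Delta}$, so that $Pf_\theta=\kappa(\theta)f_\theta$. The Gaussian part of $Y$ is nondegenerate. Hence $Y_\Delta$ has a positive continuous density, and the level sets of $\kappa$ are compact.

Fix $0<t<\Delta$ and $\theta\in\R^d$, and let $u=Q_tf_\theta$, with values in $(0,\infty]$. Then
\[
Pu=\kappa(\theta)u,\qquad Q_{\Delta-t}u=\kappa(\theta)f_\theta .
\]
The second identity shows that $u$ is finite somewhere. The first then shows that $u$ is locally integrable. By Deny's theorem, $u=\int f_\eta\,\beta(d\eta)$ almost everywhere, for a finite nonzero measure $\beta$ on $\{\eta:\kappa(\eta)=\kappa(\theta)\}$. Applying $P$ shows that this equality holds everywhere. By the same argument, each $Q_{\Delta-t}f_\eta$ is a mixture of exponentials that is finite everywhere.

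The functions $(Q_{\Delta-t}f_\eta)/f_\theta$ are thus positive and convex on $\R^d$. Their integral with respect to $\beta$ is the constant $\kappa(\theta)$. So $\beta$-almost all of them are affine, and a positive affine function on $\R^d$ is constant. Choose $\eta$ with $Q_{\Delta-t}f_\eta=cf_\theta$, where $c>0$. Applying $Q_t$ gives $Q_tf_\theta=c^{-1}\kappa(\eta)f_\eta$. We have shown that
\[
\log\int e^{\theta\cdot y}\,Q_t(x,dy)=\psi_t(\theta)\cdot x+\phi_t(\theta)\qquad\text{for all }x,\theta\in\R^d,
\]
with finite functions $\psi_t$ and $\phi_t$.

The left side is convex in $\theta$ for every $x$. Replacing $x$ by $\pm sx$ and letting $s\to\infty$ shows that $\psi_t(\theta)\cdot x$ is both convex and concave in $\theta$. Since $\psi_t(0)=0$, the map $\psi_t$ is linear. Hence $Q_t(x,\cdot)$ is the translate of $Q_t(0,\cdot)$ by a linear function of $x$. The semigroup property extends this to all $t$.

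Thus $Q_t$ defines a stochastically continuous affine process on $\R^d$. Every such process is regular \cite{KST}. A conservative regular affine process with state space $\R^d$ solves $dX_t=KX_t\,dt+dZ_t$ for some L\'evy process $Z$ \cite[Theorem 2.7]{DFS}. Then
\[
X_\Delta=e^{\Delta K}X_0+\int_0^\Delta e^{(\Delta-s)K}\,dZ_s .
\]
Comparison with $X_0+Y_\Delta$ gives $e^{\Delta K}=I$. The formula for $\nu_0$ follows from the uniqueness of the L\'evy--Khintchine representation. The matrices $e^{sK}$ and their inverses are bounded for $0\leq s\leq\Delta$, which gives the statement on mass and activity. If $d=1$, then $e^{\Delta K}=1$ forces $K=0$. In that case $Z_\Delta$ has the law of $Y_\Delta$, and so $Z$ has the law of $Y$. \qed

\subsection{Proof of Theorem \ref{testthm}:}
Suppose first that $X=Y\in\cD$. Fix $u$ and $v$, and let $F_i$ be the indicator of the event $(X_{(i-1)\Delta},X_{i\Delta})\in G_u\times G_v$. Write $\pi_{uv}$ for its mean. By \eqref{doeblin} and the Markov property, $|\operatorname{Cov}(F_1,F_{1+l})|\leq\pi_{uv}(1-\delta)^{l-1}$ for $l\geq1$. Hence
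\[
\operatorname{Var}\hat\pi_n(G_u\times G_v)\leq\frac{\pi_{uv}}n\Big(1+\frac2\delta\Big)\leq\frac{3\pi_{uv}}{\delta n}.
\]
Since $\sum_{u,v}\sqrt{\pi_{uv}}\leq k$, we get $\Ex S_n\leq k\sqrt{3/(\delta n)}$. Markov's inequality proves part 1.

For part 2, let $d_{\rm BL}$ be the bounded Lipschitz distance between laws on $E\times E$. The transition kernel of a smooth elliptic diffusion depends continuously on its coefficients, and so does its unique invariant law. Therefore $\{\pi_Y:Y\in\cD\}$ is compact for $d_{\rm BL}$. By Theorem \ref{main}, the law $\pi_X$ of $(X_0,X_\Delta)$ does not belong to this set. It thus lies at some distance $\eta>0$ from it.

Let $h_n$ be the largest diameter of a cell. A Lipschitz function on $E\times E$ is within $Ch_n$ of a function that is constant on each $G_u\times G_v$. This gives
\[
S_n\geq\inf_{Y\in\cD}d_{\rm BL}(\hat\pi_n,\pi_Y)-Ch_n\geq\eta-d_{\rm BL}(\hat\pi_n,\pi_X)-Ch_n .
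\]
By the ergodic theorem, the right side tends to $\eta$ almost surely. The threshold in \eqref{rule} tends to zero, and part 2 follows. \qed

\end{document}
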